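\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Od}{\mathcal O_d}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{\bf A critical time in the robust Stackelberg control of the one-dimensional heat equation with a cheap boundary follower}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the robust Stackelberg strategy of Hern\'andez-Santamar\'ia and Peralta for the heat equation on an interval. A distributed leader drives the state to zero at time $T$, while a follower acting at one endpoint tracks a target on a subinterval against the worst disturbance. We ask what the leader has to pay when the price $\ell^2$ of the follower tends to zero. We assume that the leader's interval meets the tracking interval, that the latter lies at a distance $d>0$ from the follower, and that the disturbance is sufficiently penalized. Let $D$ be the distance from the leader to the end of the tracking interval that faces the follower, and let $T_*=dD/(2\pi)$. For zero target and $L^2$ initial data, the leader's cost stays bounded if and only if $T>T_*$, and it has the exact order $|\log\ell|^{2n-1}$ when $T_*/(2n+1)<T<T_*/(2n-1)$. For targets that vanish after a given time $t_0<T$, we compute the exact exponent of the cost as a power of $1/\ell$.
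\end{abstract}

\noindent\textbf{MSC2020:} 93B05; 49N10; 91A65; 35K05.

\section{Introduction}

When two controls with different objectives act on the same system, an advantage given to one of them may be a burden for the other. The hierarchic control method of J.-L. Lions \cite{Lions} is a natural setting in which to measure this effect. One control, the \emph{leader}, has a controllability objective. The other, the \emph{follower}, responds by solving an optimal control problem in which its own effort has a price.

Null controllability results of this type were obtained for parabolic equations in \cite{AFS}, and with some of the controls on the boundary in \cite{AFD}. In \cite{HSdT}, the follower also plays against a disturbance. This robust strategy has been extended, for instance, to the Navier--Stokes system \cite{MdT} and to stochastic equations \cite{EOR}. Boundary strategies in which the two objectives are exchanged are treated in \cite{Villa}.

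The work closest to ours is that of Hern\'andez-Santamar\'ia and Peralta \cite{HSP}, who placed the robust follower on the boundary. They proved, in any dimension, that a distributed leader whose region meets the tracking region can drive the state to zero, provided that the follower and the disturbance are expensive enough and the target decays at the final time.

A boundary follower that is separated from its tracking region has to act through a layer of conducting material. If it is cheap, it does so with large oscillating controls, and the leader must bring these oscillations to rest. This suggests a question which, to our knowledge, has not been considered: \emph{does the leader's cost stay bounded as the boundary follower becomes free?} We answer it in dimension one. Despite the infinite speed of propagation, the answer depends on the control time.

\subsection{The problem and its formulation}

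Let $\Omega=(0,L)$ and $Q=\Omega\times(0,T)$. Following \cite{HSP}, we consider the system
\begin{equation}\label{heat}
\begin{cases}
y_t-y_{xx}=\chi_\omega h+\psi &\text{in } Q,\\
y(0,t)=0,\quad y(L,t)=v(t) &\text{in } (0,T),\\
y(x,0)=y^0(x) &\text{in } \Omega,
\end{cases}
\end{equation}
with leader $h$, follower $v$ and disturbance $\psi$, and the functional
\begin{equation}\label{func}
J_r(v,\psi;h)=\frac12\iint_{\Od\times(0,T)}|y-y_d|^2\dd x\dd t+\frac{\ell^2}{2}\int_0^T|v|^2\dd t-\frac{\gamma^2}{2}\iint_Q|\psi|^2\dd x\dd t .
\end{equation}
We assume throughout that
\begin{equation}\label{hyp}
\begin{gathered}
\Od=(a,b)\ \text{ with } 0\le a<b<L,\qquad L^2\le\gamma\le\infty,\\
\omega\subset\Omega\ \text{ is an open interval with }\ \omega\cap\Od\neq\emptyset .
\end{gathered}
\end{equation}
The value $\gamma=\infty$ stands for $\psi\equiv0$. For every $\ell>0$ and every $h$, the functional \eqref{func} has a unique saddle point $(\bar v,\bar\psi)\in L^2(0,T)\times L^2(Q)$, see Lemma \ref{lem_wp}. We call $h$ a \emph{null control} if the state associated with $(h,\bar v,\bar\psi)$ satisfies $y(\cdot,T)=0$.

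Let $\mathcal K(y^0,y_d)$ be the infimum of $\|h\|_{L^2(\omega\times(0,T))}$ over all null controls, with $\inf\emptyset=\infty$. We study the cost of initial data and, for $0<t_0<T$, the cost of targets:
\begin{align*}
K(\ell,T)&=\sup\big\{\mathcal K(y^0,0):\ \|y^0\|_{L^2(\Omega)}\le1\big\},\\
K^{\rm tar}(\ell,T,t_0)&=\sup\big\{\mathcal K(0,y_d):\ \|y_d\|_{L^2(\Od\times(0,T))}\le 1,\ y_d=0\text{ for }t>t_0\big\}.
\end{align*}
The geometry enters through the quantities
\[
d=L-b,\qquad D=\operatorname{dist}(b,\omega),\qquad T_*=\frac{dD}{2\pi}.
\]

\subsection{Main results}

Our first result identifies the critical time and the growth of the cost below it.

\begin{theorem}\label{teo1}
Assume \eqref{hyp} and let $T>0$.
\begin{enumerate}
\item[(i)] We have $\limsup_{\ell\to0}K(\ell,T)<\infty$ if and only if $T>T_*$.
\item[(ii)] If $T_*/(2n+1)<T<T_*/(2n-1)$ for an integer $n\ge1$, there exist $C,\ell_0>0$ such that
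\[
C^{-1}|\log\ell|^{2n-1}\le K(\ell,T)\le C|\log\ell|^{2n-1},\qquad 0<\ell<\ell_0 .
\]
\end{enumerate}
\end{theorem}

The exponent in (ii) is the largest odd integer below $T_*/T$. Neither it nor $T_*$ depends on $\gamma$ or on $a$. For targets, powers of $1/\ell$ take the place of the logarithms.

\begin{theorem}\label{teo2}
Assume \eqref{hyp} and let $0<t_0<T$. Let $n\ge0$ be the integer such that $(2n-1)T<T_*\le(2n+1)T$. Then
\[
\lim_{\ell\to0}\frac{\log\big(1+K^{\rm tar}(\ell,T,t_0)\big)}{|\log\ell|}
=\frac{2\pi}{d^2}\max\big\{0,\ (2n-1)t_0,\ T_*-(2n+1)(T-t_0)\big\}.
\]
\end{theorem}

For large $\ell$ and $\gamma$, it is shown in \cite[Section 2]{HSP} that $\mathcal K(0,y_d)\le C\|\varrho\, y_d\|_{L^2}$, where the weight $\varrho(t)$ blows up at $T$. If $D>0$, the limit in Theorem \ref{teo2} is positive for $t_0$ close to $T$. In that case no weight that is locally bounded on $[0,T)$ makes this estimate uniform in $\ell$, however large $T$ is.

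The mechanism is the following. With $R\sim|\log\ell|/d$, the optimality system has pairs of modes of frequency about $\pm2R^2$, damped at the rates $2\pi kR/d$, $k=1,3,5,\dots$ The leader acts on them through a factor $e^{-DR}$, so it can remove the $k$-th pair at a negligible cost if $kT>T_*$. It reaches the remaining $2n$ modes in another way: the follower knows $h$ in advance and adapts its first move to it. The powers of $|\log\ell|$ are the cost of this indirect action.

Critical times for uniform controllability are known in the vanishing viscosity problem of Coron and Guerrero \cite{CG}, where they were recently determined by Koike and Laheurte \cite{KL}. There the time comes from a transport term, whereas the state equation \eqref{heat} has no small parameter. Cheap control and asymptotic root loci are classical in finite dimension \cite{JOM,Shaked}; see \cite{RS} for a heat equation under high-gain feedback. We borrow three techniques. These are spectral factorization (see, e.g., \cite{CW}), the Gevrey cut-off of the flatness method \cite{MRR}, and the use of one component of a coupled system as a fictitious control for the other (see, e.g., \cite{ELP}).

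In Section \ref{sec_opt}, we locate the oscillating modes and estimate the spectral factor. In Section \ref{sec_adj}, we construct explicit solutions of the adjoint system, which give the lower bounds. Section \ref{sec_null} contains the construction of the leader and the upper bounds. We end with some remarks in Section \ref{sec_conc}.

\section{The optimality system with a cheap follower}\label{sec_opt}

We write $\delta=\gamma^{-2}$, $\chi=\chi_{\Od}$, and $A=-\partial_x^2$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$. The functions $h$ and $y_d$ are extended by zero, and $y(t)$ means $y(\cdot,t)$. The norm of $L^2(\Omega)$ is $\|\cdot\|$, and $\langle f,g\rangle=\int_\Omega fg$ is the \emph{bilinear} pairing, also used between $H^{-1}$ and $H^1_0$. Constants $C$ never depend on $\ell$ or on the data $y^0,h,y_d$. They may depend on all the other fixed parameters.

\subsection{Characterization of the saddle point}

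The optimality system is
\begin{equation}\label{os}
\begin{cases}
y_t-y_{xx}=h+\delta q,\qquad -q_t-q_{xx}=\chi y-y_d,\\
y(0,t)=q(0,t)=0,\qquad q(L,t)=0,\quad q_x(L,t)=\ell^2y(L,t).
\end{cases}
\end{equation}
A solution on $(0,T)$ consists of $q\in L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))$ and of $y\in L^2(Q)$, defined by transposition \cite{LM}. The pair $(y,q)$ is continuous in time with values in $H^{-1}\times H^1_0$. We allow $T=\infty$, in which case it tends to zero in this space as $t\to\infty$.

\begin{lemma}\label{lem_wp}
Let $\ell>0$ and $0<T\le\infty$, and let $y^0,h,y_d$ be square integrable. Then \eqref{os} has a unique solution with $y(0)=y^0$ and $q(T)=0$. The unique saddle point of $J_r$ is $v=\ell^{-2}q_x(L,\cdot)$, $\psi=\delta q$, and
\begin{equation}\label{energy}
\|\chi y\|_{L^2(Q)}+\ell\|v\|_{L^2(0,T)}+\|q(0)\|\le C\big(\|y^0\|+\|h\|_{L^2(Q)}+\|y_d\|_{L^2(Q)}\big).
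\end{equation}
\end{lemma}

\begin{proof}
For the solution of \eqref{heat}, write $u:=\chi y-y_d=u_0+\mathcal Gv+\mathcal L\psi$, where $u_0$ depends only on the data. The operators $\mathcal G$ and $\mathcal L$ are bounded and $\|\mathcal L\|\le L^2/\pi^2$, so $\delta\|\mathcal L\|^2<1/2$. Hence $J_r$ is convex in $v$ and concave in $\psi$, and its saddle points are its critical points: $v=-\ell^{-2}\mathcal G^*u$, $\psi=\delta\mathcal L^*u$. With $q=\mathcal L^*u$ we have $\mathcal G^*u=-q_x(L,\cdot)$, so these conditions are \eqref{os}, as in \cite[Section 2.1]{HSP}. They are also equivalent to
\[
(I-\delta\mathcal L\mathcal L^*+\ell^{-2}\mathcal G\mathcal G^*)u=u_0 .
\]
This equation is coercive. Testing it with $u$ gives $\frac12\|u\|_{L^2}^2+\ell^2\|v\|_{L^2}^2\le\|u_0\|_{L^2}\|u\|_{L^2}$, and \eqref{energy} follows.
\end{proof}

From now on we allow complex data in \eqref{os}. Separating real and imaginary parts shows that this changes neither $K$ nor $K^{\rm tar}$.

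An \emph{adjoint solution} is a solution $(\theta,\varphi)$ of \eqref{os} with $h=y_d=0$ on every bounded interval $(0,t)$, without initial or final conditions. We say that it is \emph{decaying} if it is a solution on $(0,\infty)$. The transposition formula, applied to $y$ and to $\theta$, gives
\begin{equation}\label{dual}
\Big[\langle y,\varphi\rangle-\langle q,\theta\rangle\Big]_0^t=\int_0^t\big(\langle h,\varphi\rangle-\langle y_d,\theta\rangle\big)\dd t'.
\end{equation}
In particular, if $h$ is a null control and $\theta(0)=0$, then
\begin{equation}\label{moment}
\int_0^T\langle h,\varphi\rangle\dd t=\int_0^T\langle y_d,\theta\rangle\dd t-\langle y^0,\varphi(0)\rangle .
\end{equation}

\subsection{The oscillating modes}

The pair $e^{st}(Y,P)$ solves the homogeneous equations in \eqref{os} when
\begin{equation}\label{ode}
sY-Y''=\delta P,\qquad -sP-P''=\chi Y\qquad\text{in }\Omega .
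\end{equation}
We call $\mathbf c(x)=(Y,Y',P,P')(x)$ the Cauchy data at $x$. Set
\[
r=r(s)=\sqrt{|s|/2},\qquad \sigma(s)=\max_\pm\re\sqrt{\pm s},\qquad \cS=\{s:\ |\re s|\le|\im s|\}.
\]
Since $(\re\sqrt s)^2=r^2+\frac12\re s$, we have $\re\sqrt{\pm s}\ge r/2$ in $\cS$, and
\begin{equation}\label{sigma}
|\re\sqrt{\pm s}-r|\le\frac{|\re s|}{2r},\qquad \sigma(s)\le\sigma(z)+\sqrt{|s-z|}.
\end{equation}
Variation of constants and Gronwall's lemma show that the solutions of \eqref{ode} satisfy
\begin{equation}\label{prop}
|\mathbf c(x)|\le C(1+|s|)\,e^{\sigma(s)|x-x'|}\,|\mathbf c(x')|,\qquad s\in\mathbb C,\quad x,x'\in[0,L].
\end{equation}
A solution with fixed Cauchy data at one point is an entire function of $s$.

Let $\cH=A^2-\delta\chi$, with eigenvalues $\eta_1^2\le\eta_2^2\le\cdots$ and real orthonormal eigenfunctions $e_\nu$. By the min-max principle, $|\eta_\nu^2-(\nu\pi/L)^4|\le\delta$. We may thus take $\eta_\nu>0$, and
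\begin{equation}\label{small}
\sum_{\nu\ge1}\frac{\delta}{\eta_\nu^2}\le\sum_{\nu\ge1}\frac1{\pi^4\nu^4-1}<\frac13 .
\end{equation}
We define the following functions of $x$, depending on the parameter $s$:
\begin{gather*}
G(s)=\frac{\sinh(x\sqrt s)}{\sinh(L\sqrt s)},\qquad X(s)=(\cH-s^2)^{-1}\chi G(s),\qquad \Theta(s)=G(s)+\delta X(s),\\
\Phi(s)=(A+s)X(s),\qquad \Psi(s)=(A-s)X(s).
\end{gather*}
They are holomorphic near $\cS$. Since $(A^2-s^2)X=\chi\Theta$, we have
\begin{equation}\label{resol}
\Phi=(A-s)^{-1}\chi\Theta,\qquad \Psi=(A+s)^{-1}\chi\Theta,\qquad \Theta=G+\delta(A+s)^{-1}\Phi .
\end{equation}
Thus $(\Theta,\Phi)$ solves \eqref{ode}, with $\Theta=1$ at $x=L$ and the other three Dirichlet values zero. As $\re s^2\le0$ in $\cS$, we have there
\begin{equation}\label{L2}
\|\Theta-G\|\le\tfrac12\|\chi G\|,\qquad \|A^2X\|+|s|^2\|X\|+\|\Phi\|\le C\|\chi G\| .
\end{equation}
Moreover, $G$ is bounded in $\cS\cup\{\re s\ge0\}$, and $\|\chi G\|\le Ce^{-dr}$ for $\re s\ge0$.

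\begin{lemma}\label{lem_weight}
Fix $C_0>0$ and let $s\in\cS$ satisfy $|\re s|\le C_0r$. With $\|f\|_*=\sup_xe^{r(L-x)}|f(x)|$, we have
\begin{gather*}
\|G\|_*+\|\Psi\|_*\le C,\qquad \|\Theta-G\|_*+\|\Phi\|_*\le C(1+r)^{-2},\\
\|\Theta_x\|_*+\|\Phi_x\|_*+\|\Psi_x\|_*\le C(1+r).
\end{gather*}
\end{lemma}

\begin{proof}
By continuity we may assume that $r$ is large. By \eqref{sigma}, we have $\|G\|_*+r^{-1}\|G_x\|_*\le C$, and the explicit kernels $\Gamma_\pm(x,x')$ of $(A\pm s)^{-1}$ satisfy $r|\Gamma_\pm|+|\nabla\Gamma_\pm|\le Ce^{-r|x-x'|}$. So, for the norm $\|\cdot\|_*$, the operators $(A\pm s)^{-1}$ are $O(1/r)$ and the operators $\partial_x(A\pm s)^{-1}$ are $O(1)$. With \eqref{resol}, this gives all the bounds except the one for $\|\Phi\|_*$. For that one we use Green's formula on $(a,b)$,
\[
2s\,(A-s)^{-1}\chi G=-\chi G+\big[\Gamma_-\,\partial_{x'}G-G\,\partial_{x'}\Gamma_-\big]_{x'=a}^{x'=b},
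\]
whose right-hand side is bounded in the norm $\|\cdot\|_*$.
\end{proof}

Green's formula also gives $-\partial_x[(A\pm s)^{-1}f](L)=\langle f,G(\pm s)\rangle$. Therefore
\begin{equation}\label{defm}
m(s):=-\Phi_x(s)|_{x=L}=\langle\chi G(s),G(-s)\rangle+\delta\big\langle(\cH-s^2)^{-1}\chi G(s),\chi G(-s)\big\rangle .
\end{equation}
The function $m$ is even, $m(\bar s)=\overline{m(s)}$, and $m\ge\|\chi G\|^2>0$ on $i\RR$. If $\ell^2+m(\mu)=0$, the \emph{mode} $e^{\mu t}(\Theta(\mu),\Phi(\mu))$ is an adjoint solution.

For $s\in\cS$ with $\im s>0$, put $\rho=\frac12(\sqrt s+\sqrt{-s})$, so that $s=2i\rho^2$ and $|\rho|=r$. For large $r$ we have $G(\pm s)=e^{-(L-x)\sqrt{\pm s}}(1+O(e^{-rx}))$. Integrating in the first term of \eqref{defm} and using \eqref{L2} in the second, we obtain
\begin{equation}\label{asym}
m(s)=\frac{e^{-2d\rho}}{2\rho}\big(1+O(r^{-4})\big),\qquad r\to\infty .
\end{equation}
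We define $R=R(\ell)$ by
\[
\ell^2=\frac{e^{-2dR}}{2R},\qquad\text{so that}\quad R\sim\frac{|\log\ell|}{d}\quad\text{as }\ell\to0 .
\]
In the rest of the paper, $\ell$ is small in terms of the fixed parameters.

\begin{lemma}\label{lem_zeros}
Let $\beta$ be a positive integer multiple of $\pi/d$. Fix $r_0$ large and set $\Pi=\{2i\rho^2:\re\rho\ge r_0,\ |\im\rho|\le\beta\}\subset\cS$. Then $|\ell^2+m|\ge|m|/2>0$ on $\partial\Pi$. The zeros of $\ell^2+m$ in $\Pi$ are simple. They can be listed as $\mu_k$ and $-\bar\mu_k$, with $k$ odd and $0<k<2d\beta/\pi$, where
\begin{equation}\label{mu}
\re\mu_k=\frac{2\pi k}{d}R+O(1),\qquad r(\mu_k)=R+O(1/R),\qquad |m'(\mu_k)|\ge\frac{\ell^2}{CR}.
\end{equation}
\end{lemma}

\begin{proof}
Take $r_0$ such that $\Pi\subset\cS$ and the relative error in \eqref{asym} is at most $1/2$ in $\Pi$. On the sides $\im\rho=\pm\beta$ we then have $\re m>0$. The side $\re\rho=r_0$ is compact and $m\ne0$ on it. This proves the first claim.

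At a zero we have $|m|=\ell^2$, which forces $u=\rho-R$ to be bounded. For bounded $u$, \eqref{asym} reads
\[
1+\ell^{-2}m=1+e^{-2du}+O(1/R).
\]
By Rouch\'e's theorem, the zeros are simple and lie at $u=\mp i\pi k/(2d)+O(1/R)$, and the $u$-derivative there tends to $2d$. It remains to use $\re s=-4\re\rho\,\im\rho$ and $\mathrm ds/\mathrm d\rho=4i\rho$.
\end{proof}

We set $\mu_{-k}=\bar\mu_k$. Lemma \ref{lem_weight} applies at $s=\pm\mu_k$, with $R$ in place of $r$. Note also that
\begin{equation}\label{balance}
T\re\mu_k-DR=\frac{2\pi R}{d}\big(|k|T-T_*\big)+O(1).
\end{equation}

\subsection{The spectral factor}

For $\re s>0$, let
\[
N(s)=N_\ell(s)=\exp\Big(\frac1{2\pi}\int_\RR\frac{s\,\log(\ell^2+m(i\xi))}{s^2+\xi^2}\dd\xi\Big),\qquad U(s)=\frac{e^{-d\sqrt s}}{(1+s)^{1/4}N(s)} .
\]
Thus $N$ is the outer function with boundary modulus $(\ell^2+m)^{1/2}$; that is, $\log|N|$ is the Poisson integral of $\frac12\log(\ell^2+m)$ (see \cite[Chapter II]{Garnett}). It is continuous up to $i\RR$, because the boundary modulus is smooth and positive. It is positive on $(0,\infty)$ and satisfies
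\begin{equation}\label{fact}
\ell\le|N|\le C,\qquad N(s)N(-s)=\ell^2+m(s)\quad\text{on } i\RR .
\end{equation}
These definitions also make sense for $\ell=0$.

\begin{lemma}\label{lem_U}
We have $|U|\le C$ in $\{\re s\ge0\}$, also for $\ell=0$. For small $\ell>0$ and fixed $k$,
\[
U(\eta)\ge C^{-1}\ \ (0<\eta\le4R),\qquad U(\eta)\le Ce^{-\min(\eta/R,\sqrt\eta)/C}\ \ (\eta>0),\qquad |U(\mu_k)|\ge e^{-C\sqrt R}.
\]
\end{lemma}

\begin{proof}
On $i\RR$, the function $m$ is comparable to $(1+r)^{-1}e^{-2dr}$, so $|U|^{-2}$ is comparable to $1+\ell^2/m$. Since $\log|U|$ is the Poisson integral of its boundary values, $|U|\le C$. For small $\ell>0$, the same comparison gives
\[
d\,(r-R)_+-C\le-\log|U|\le2d\,(r-R)_++C\qquad\text{on }i\RR .
\]
The Poisson integral of $(r-R)_+$ at $\eta>0$ is
\[
\frac2\pi\int_{2R^2}^\infty\frac{\eta\,(\sqrt{\xi/2}-R)}{\eta^2+\xi^2}\dd\xi .
\]
It is at most $C\eta/R$. Restricting it to $[\xi_0,2\xi_0]$, with $\xi_0=\max(8R^2,\eta)$, shows that it is at least $\min(\eta/R,\sqrt\eta)/C$. Finally, $(r(i\xi)-R)_+\le|i\xi-\mu_k|^{1/2}+1$, and the Poisson integral of the right-hand side at $\mu_k$ is at most $C\sqrt{\re\mu_k}+1$.
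\end{proof}

The powers of $|\log\ell|$ will come from the real numbers
\[
\kappa_\nu=\frac{g_\nu(\eta_\nu)}{N(\eta_\nu)},\qquad\text{where}\quad g_\nu(s)=\langle\chi G(s),e_\nu\rangle .
\]

\begin{lemma}\label{lem_kappa}
We have $|\kappa_\nu|\le1$. For each integer $j\ge1$, there is $C$ such that
\[
\sum_\nu\eta_\nu^{2j}\kappa_\nu^2\le CR^{2j},\qquad\text{and}\qquad \sum_{\lambda\le\eta_\nu<4\lambda}\kappa_\nu^2\ge C^{-1}\quad\text{whenever } C\le\lambda\le R .
\]
\end{lemma}

\begin{proof}
The function $g_\nu/N$ is bounded and holomorphic in the right half-plane, and has modulus at most $1$ on $i\RR$. Hence $|\kappa_\nu|\le1$.

Put $\alpha=\nu\pi/L$. Then $\sqrt{\eta_\nu}=\alpha+O(\nu^{-3})$. We have $(A^2-\eta_\nu^2)e_\nu=\delta\chi e_\nu$, and the eigenvalues of $A^2$ other than $\alpha^4$ lie at a distance at least $\nu^3/C$ from $\eta_\nu^2$. So, up to sign, $e_\nu=\sqrt{2/L}\,\sin\alpha x+O(\nu^{-3})$ in $L^2(\Omega)$. It follows that
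\[
e^{d\sqrt{\eta_\nu}}g_\nu(\eta_\nu)=\frac{\sin\alpha b-\cos\alpha b}{\sqrt{2L}\,\alpha}+O(\nu^{-3}),
\qquad
\kappa_\nu^2=\frac{U(\eta_\nu)^2}{2\pi\nu}\Big(1-\sin\frac{2\pi\nu b}{L}+O(\nu^{-2})\Big),
\]
with errors independent of $\ell$. By Lemma \ref{lem_U}, the first sum is at most $C\sum_\nu\nu^{4j-1}(e^{-\nu^2/(CR)}+e^{-\nu/C})\le CR^{2j}$. In the second sum, $U(\eta_\nu)\ge1/C$, and both the indices $\nu$ and their number are comparable to $\sqrt\lambda$. The partial sums of $\sin(2\pi\nu b/L)$ are bounded, so the lower bound holds for large $\lambda$.
\end{proof}

\section{The adjoint system and the lower bounds}\label{sec_adj}

In this section we assume that $D>0$, so that $\omega\subset(0,b-D)$. A mode cannot be used in \eqref{moment}, since its first component does not vanish at $t=0$. We correct it by a decaying solution.

\subsection{Adjoint solutions with $\theta(0)=0$}

Let $Z$ be the set of the $\mu_k$ with $k$ in a fixed finite nonempty set of odd integers. For an integer $0\le j<\#Z$, set
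\[
p(s)=s^j\prod_{\mu\in Z}\Big(1-\frac s\mu\Big)^{-1}.
\]
For real $\eta$ and $\mu\in Z$, \eqref{mu} gives $|\mu-\eta|^2=(|\mu|^2+\eta^2)(1+O(1/R))$. Hence
\begin{equation}\label{preal}
|p(\eta)|\le2|p(-\eta)|\le C\eta^j\quad(\eta>0),\qquad |p(\eta)|\ge\eta^j/C\quad(0<\eta\le4R).
\end{equation}
On $i\RR$ we have $|1-s/\mu|\ge\max(1-|s/\mu|,\re\mu/|\mu|)\ge C^{-1}(1+r)^{-1}$. The points of $Z$ are at mutual distances larger than $1$. Therefore
\begin{equation}\label{pimag}
|p|\le C(1+r)^C\ \text{ on }i\RR,\qquad \|p\|_{L^2(i\RR)}+\sum_{\mu\in Z}|\Res_\mu p|\le CR^C .
\end{equation}

The disturbance is taken into account by the solution $w$ of
\begin{equation}\label{defw}
w(s)=1+\sum_\nu\frac{c_\nu}{s+\eta_\nu},\qquad c_\nu=\frac{\delta\kappa_\nu^2}{2\eta_\nu}\,\frac{p(\eta_\nu)}{p(-\eta_\nu)}\,w(\eta_\nu).
\end{equation}
By \eqref{small}, \eqref{preal} and $|\kappa_\nu|\le1$, the linear part of this equation has norm at most $1/3$ on bounded holomorphic functions in the right half-plane. So it has a unique solution, with $|w-1|\le1/2$ for $\re s\ge0$ and $|c_\nu|\le C/\eta_\nu$. We define
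\[
V=\frac{pw}{N},\qquad V_\mu=\Res_\mu V,\qquad \cI[f]=\frac1{2\pi i}\int_{i\RR}f(s)V(s)\dd s+\sum_{\mu\in Z}V_\mu f(\mu).
\]
The axis is oriented upwards, and integrals that do not converge absolutely are Fourier integrals in $L^2$. For fixed $\ell$ we have $V=O(1/|s|)$ in the right half-plane. If $f$ is bounded and holomorphic there, closing the contour to the right gives
\begin{equation}\label{rules}
\cI[e^{-st}f]=0\quad(t>0),\qquad \cI\Big[\frac{e^{-st}f}{\eta^2-s^2}\Big]=\frac{f(\eta)V(\eta)}{2\eta}e^{-\eta t}\quad(t\ge0,\ \eta>0).
\end{equation}

\begin{proposition}\label{prop_adj}
The pair
\begin{equation}\label{defadj}
\theta(t)=\cI\big[(e^{st}-e^{-st})\Theta\big],\qquad \varphi(t)=\cI\big[e^{st}\Phi-e^{-st}\Psi\big],\qquad t>0,
\end{equation}
is an adjoint solution. It differs from $\sum_{\mu\in Z}V_\mu e^{\mu t}(\Theta(\mu),\Phi(\mu))$ by a decaying adjoint solution, and
\begin{equation}\label{init}
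\theta(0)=0,\qquad \varphi(0)=\sum_\nu p(\eta_\nu)w(\eta_\nu)\kappa_\nu e_\nu .
\end{equation}
Moreover,
\begin{gather}
\|\varphi\|_{L^2(\omega\times(0,T))}\le C+CR^{-5/2}\sum_{\mu\in Z}|\Res_\mu p|\,e^{T\re\mu-DR},\label{obs}\\
\sum_{\mu\in Z}|V_\mu|\,\|\chi\Theta(\mu)\|+\Big\|\chi\theta-\sum_{\mu\in Z}V_\mu e^{\mu t}\chi\Theta(\mu)\Big\|_{L^2(\Omega\times(0,\infty))}\le CR^C.\label{thet}
\end{gather}
\end{proposition}

\begin{proof}
\textit{Step 1. Equations and initial values.} By \eqref{rules}, for $t>0$ we have $\theta=\theta^\flat+\delta\theta^\sharp$ and $\varphi=(\partial_t+A)\theta^\sharp$, where
\[
\theta^\flat=\cI[e^{st}G],\qquad \theta^\sharp=\cI[(e^{st}-e^{-st})X].
\]
The function $\theta^\flat$ solves the heat equation for $t\in\RR$, with boundary values $0$ and $\cI[e^{st}]\in L^2_{\rm loc}(\RR)$, and it vanishes for $t<0$. By \eqref{L2}, $\theta^\sharp$ is smooth in time with values in the domain of $A^2$, and $\theta^\sharp(0)=0$. Hence $\theta(0)=0$ and $\theta_t-\theta_{xx}=\delta\varphi$. The equation $(-\partial_t+A)\varphi=\chi\theta$ follows from \eqref{resol}. Since $\varphi(0)=\cI[2sX]$ and $\langle X,e_\nu\rangle=g_\nu(s)/(\eta_\nu^2-s^2)$, the second rule in \eqref{rules} gives \eqref{init}.

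\smallskip\noindent
\textit{Step 2. The follower's boundary condition.} We have $-\Psi_x|_{x=L}=\langle\chi\Theta(s),G(s)\rangle$. So, for $t>0$,
\[
\ell^2\theta(L,t)-\varphi_x(L,t)=\cI\big[e^{st}(\ell^2+m)\big]-\cI\Big[e^{-st}\Big(\langle\chi G,G\rangle+\delta\sum_\nu\frac{g_\nu(s)^2}{\eta_\nu^2-s^2}\Big)\Big].
\]
In the first term the sum over $Z$ vanishes, and by \eqref{fact} the integrand is $e^{st}N(-s)p(s)w(s)$. The function $N(-s)p(s)$ is holomorphic and $O(1/|s|)$ in the left half-plane, and the series \eqref{defw} converges uniformly on $i\RR$. We close the contour to the left, term by term. In the second term we use \eqref{rules}. The result is
\[
\sum_\nu\Big(c_\nu N(\eta_\nu)p(-\eta_\nu)-\frac{\delta g_\nu(\eta_\nu)^2V(\eta_\nu)}{2\eta_\nu}\Big)e^{-\eta_\nu t},
\]
which is zero by the choice of $c_\nu$. Thus $(\theta,\varphi)$ is an adjoint solution. Once the growing modes are subtracted it is decaying, by Plancherel's theorem.

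\smallskip\noindent
\textit{Step 3. Estimates.} By Lemma \ref{lem_U} and \eqref{pimag},
\begin{equation}\label{Vbound}
|V|\le C(1+r)^Ce^{dr}\ \text{ on }i\RR,\qquad |V_\mu|\le C|\Res_\mu p|\,R^{1/2}e^{dR}.
\end{equation}
In $\omega$ we have $L-x\ge d+D$. By Lemma \ref{lem_weight}, the integrands in \eqref{defadj} are bounded there by $C(1+r)^Ce^{-Dr}$, and the terms containing $e^{-\mu t}$ by $CR^Ce^{-DR}$. The same lemma gives $\|\Phi(\mu)\|_{L^2(\omega)}\le CR^{-5/2}e^{-(d+D)R}$. Since $\|e^{\mu t}\|_{L^2(0,T)}\le CR^{-1/2}e^{T\re\mu}$, we obtain \eqref{obs}.

Finally, \eqref{L2} gives $\|\chi\Theta(\mu)\|\le Ce^{-dR}$, and $\|\chi\Theta\|\le2|N|$ on $i\RR$. So \eqref{thet} follows from \eqref{pimag}, \eqref{Vbound} and Plancherel's theorem.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of the lower bounds in Theorem \ref{teo1}]
By \eqref{moment}, each solution in Proposition \ref{prop_adj} satisfies
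\[
\|\varphi(0)\|\le K(\ell,T)\,\|\varphi\|_{L^2(\omega\times(0,T))}
\]
whenever $K(\ell,T)$ is finite. Suppose that $n\ge1$ and $(2n-1)T<T_*$. We take
\[
Z=Z_n:=\{\mu_k:\ k\text{ odd},\ |k|\le2n-1\},\qquad j=2n-1 .
\]
By \eqref{balance} and \eqref{pimag}, the right-hand side of \eqref{obs} is bounded. By \eqref{init}, \eqref{preal} and Lemma \ref{lem_kappa} with $\lambda=R$, we have $\|\varphi(0)\|\ge R^{2n-1}/C$. Hence $K\ge R^{2n-1}/C$.

Now suppose only that $T\le T_*$, and take $Z=\{\mu_1\}$, $j=0$. Then $|\Res_{\mu_1}p|=|\mu_1|\le CR^2$, so the right-hand side of \eqref{obs} is again bounded. Summing the lower bound of Lemma \ref{lem_kappa} over $\lambda=R,R/4,R/16,\dots$ gives $\|\varphi(0)\|^2\ge(\log R)/C$. Hence $K\ge\sqrt{\log R}/C\to\infty$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{teo2}]
If $D=0$, the claimed limit is $0$ and there is nothing to prove. Otherwise take $Z=\{\mu\}$, with $\mu=\mu_k$ and $k>0$, and $j=0$. Lemma \ref{lem_U} gives $|V_\mu|\ge e^{dR-C\sqrt R}$, and \eqref{L2} gives $\|\chi\Theta(\mu)\|\ge\frac12\|\chi G(\mu)\|\ge e^{-dR}/(C\sqrt R)$. By \eqref{thet},
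\[
\|\theta\|_{L^2(\Od\times(0,t_0))}\ge e^{t_0\re\mu-C\sqrt R}.
\]
We apply \eqref{moment} with $y^0=0$ and $y_d$ proportional to $\bar\theta$ on $\Od\times(0,t_0)$. Using \eqref{obs} and \eqref{balance}, we get
\[
\log K^{\rm tar}\ge\frac{2\pi R}{d}\big(kt_0-(kT-T_*)_+\big)-C\sqrt R .
\]
It remains to choose $k=2n+1$ and, if $n\ge1$, $k=2n-1$.
\end{proof}

\subsection{A uniform observability inequality in finite dimension}

Let $n\ge1$ and $(2n-1)T<T_*$. We denote by $(\theta_j,\varphi_j)$, $0\le j\le2n-1$, the solutions associated with $Z=Z_n$, and by $w_j$ the corresponding functions \eqref{defw}. The upper bounds will rely on the following fact.

\begin{proposition}\label{prop_indep}
For every $\tau\in(0,T)$, there is $C$ such that, for small $\ell$,
\[
|\alpha|\le C\Big\|\sum_j\alpha_j\varphi_j\Big\|_{L^2(\omega\times(0,\tau))},\qquad\alpha\in\mathbb C^{2n}.
\]
\end{proposition}

\begin{proof}
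Otherwise the norm on the right tends to zero along a sequence $\ell\to0$, with unit coefficient vectors converging to some $\alpha\ne0$. We may assume that all the coefficients $c_\nu$ converge. Then $w_j\to w_j^0$, where $w_j^0$ is holomorphic near $\cS$ and tends to $1$ at infinity in $\cS$. Also $N_\ell\to N_0$ pointwise on $i\RR$, because $\log(\ell^2+m(i\xi))\to\log m(i\xi)$ in $C^1_{\rm loc}$ and in $L^1((1+\xi^2)^{-1}\mathrm d\xi)$. Set
\[
V^0(s)=\frac1{N_0(s)}\sum_j\alpha_js^jw_j^0(s),\qquad F(s)=V^0(s)\Theta(s)-V^0(-s)\Theta(-s).
\]
In $\omega\times(0,\tau)$, the sums over $Z_n$ in \eqref{defadj} tend to zero, by \eqref{balance}, \eqref{Vbound} and Lemma \ref{lem_weight}. By dominated convergence, the combinations of the $\theta_j$ converge there to
\[
\theta^0(t)=\frac1{2\pi i}\int_{i\RR}e^{st}F(s)\dd s .
\]
This formula defines a continuous function on $\omega\times\RR$, odd in $t$. Passing to the limit in $\chi\theta=-\varphi_t-\varphi_{xx}$ shows that $\theta^0=0$ in $(\omega\cap\Od)\times(0,\tau)$.

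Fix $x\in\omega\cap\Od$. The formula $1/N_0(s)=N_0(-s)/m(s)$ extends $1/N_0$, and hence $F$, holomorphically to the part of $\cS$ where $|s|$ is large. By Lemma \ref{lem_U} and \eqref{asym}, we have $|F|\le Ce^{Cr}$ there, while $|F|\le C(1+r)^Ce^{-Dr}$ on $i\RR$. For $t>0$, the Phragm\'en--Lindel\"of principle shows that $s^2e^{st}F$ is bounded in the two truncated sectors where $\re s\le0$. We may therefore move the ends of the contour onto the rays $\re s=-|\im s|$, and we see that $\theta^0(x,t)$ is analytic in $t>0$. So it vanishes for all $t$, and $F=0$ on $i\RR$.

For $s=2ir^2$ with $r$ large, Lemma \ref{lem_weight} gives $\Theta(\pm s)=e^{-(1\pm i)r(L-x)}(1+o(1))$, locally uniformly in $\Omega$. These two functions are linearly independent on $\omega\cap\Od$. Hence $V^0(s)=0$ for all such $s$. Since $w_j^0\to1$ at infinity, this forces $\alpha=0$, a contradiction.
\end{proof}

\section{Null controllability and the upper bounds}\label{sec_null}

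The leader will act twice. A first control $h_1$, supported near $t=0$, removes the $2n$ least damped oscillating modes from the solution of \eqref{os} on $(0,\infty)$. A second control $h_2$, supported near $t=T$, cuts this solution off.

\subsection{Cutting off an exponential}

Fix $\zeta\in C^\infty(\RR)$ with $|\zeta^{(l)}|\le C^{l+1}(l!)^{3/2}$ for all $l\ge0$. Such a function can pass from $1$ to $0$ on any prescribed interval. For $z\in\mathbb C$ and an entire function $B$ with values in a Banach space, set
\[
\{B\}_z(t)=e^{zt}\sum_{l\ge0}\frac{B^{(l)}(z)}{l!}\,\zeta^{(l)}(t).
\]
The next lemma is a form of the basic estimate of the flatness method \cite{MRR}.

\begin{lemma}\label{lem_cut}
Suppose that $\|B(s)\|\le B_0e^{C_0\sqrt{|s-z|}}$ for all $s$. Then $\{B\}_z$ is smooth, $\partial_t\{B\}_z=\{sB\}_z$, and
\[
\|\{B\}_z(t)\|+(1+|z|)^{-1}\|\partial_t\{B\}_z(t)\|\le CB_0e^{t\re z},
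\]
where $C$ depends only on $C_0$ and $\zeta$. On an interval where $\zeta$ is constant, $\{B\}_z=\zeta e^{zt}B(z)$.
\end{lemma}

\begin{proof}
Cauchy's estimate on $|s-z|=l^2$ gives $\|B^{(l)}(z)\|/l!\le B_0e^{C_0l}l^{-2l}$. So the series and its derivatives converge normally, with the stated bounds. The identity follows from Leibniz's rule.
\end{proof}

In particular, if $B(s)$ solves \eqref{ode} for every $s$, then $\{B\}_z$ solves the two homogeneous equations in \eqref{os}. If $B(s)$ satisfies the boundary conditions of \eqref{os} at one endpoint for every $s$, then so does $\{B\}_z$.

\subsection{The final action of the leader}

Fix $0\le t_0<T$ and $0<\tau<(T-t_0)/4$. Suppose that $h_1$ vanishes for $t>\tau$ and that $y_d$ vanishes for $t>t_0$. Let $(y,q)$ be the solution of \eqref{os} on $(0,\infty)$ with data $(y^0,h_1,y_d)$. We write
\[
v=y(L,\cdot),\qquad q^0=q(0),\qquad M=\|y^0\|+\|h_1\|_{L^2}+\|y_d\|_{L^2},
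\]
and $\hat f(s)=\int_0^\infty e^{-st}f(t)\dd t$. For almost every $s\in i\RR$, the pair $(\hat y,\hat q)$ satisfies the boundary conditions in \eqref{os} and
\begin{equation}\label{lap}
s\hat y-\hat y_{xx}=\delta\hat q+y^0+\hat h_1,\qquad -s\hat q-\hat q_{xx}=\chi\hat y-q^0-\hat y_d .
\end{equation}
We pair the first equation with $\Phi(-s)$ and the second with $\Theta(-s)$, and integrate by parts. This gives
\begin{equation}\label{defE}
(\ell^2+m(s))\,\hat v(s)=E(s):=\langle q^0+\hat y_d(s),\Theta(-s)\rangle-\langle y^0+\hat h_1(s),\Phi(-s)\rangle .
\end{equation}
The function $E$ is holomorphic near $\cS$.

\begin{proposition}\label{prop_steer}
Let $n\ge0$ and suppose that $E(-\mu)=0$ for all $\mu\in Z_n$, where $Z_0=\emptyset$. For small $\ell$, independently of the data, there is $h_2$ supported in $\omega\times[T-\tau,T]$ such that $h_1+h_2$ is a null control and
\begin{equation}\label{h2}
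\|h_2\|_{L^2}\le CM+Ce^{(D+2\tau)R-(T-\tau)\lambda}\big(Me^{\tau\lambda}+\|y_d\|_{L^2}e^{t_0\lambda}\big),\qquad\lambda=\re\mu_{2n+1}.
\end{equation}
\end{proposition}

\begin{proof}
Set $t_1=t_0+\tau$. In Lemma \ref{lem_zeros}, choose $\beta$ with $\beta\tau\ge2L$ and $2d\beta/\pi>2n+1$. Fix a nonempty open interval $I\Subset\omega\cap\Od$ contained in $(b-D-\tau,b)$.

\smallskip\noindent
\textit{Step 1. A representation of the solution.} We have
\[
(\hat y,\hat q)=\frac{E}{\ell^2+m}\,(\Theta,\Phi)+(Y_0,P_0),
\]
where $(Y_0,P_0)$ solves \eqref{lap} with homogeneous Dirichlet conditions. In $\cS$, the operators $(A\pm s)^{-1}$ have norm at most $\sqrt2L^2/\pi^2$ in $L^2$, and they are uniformly bounded from $L^2$ to $H^2$. A Neumann series shows that $(Y_0,P_0)$ is holomorphic near $\cS$. By \eqref{energy} and \eqref{L2},
\[
|E|+\|(Y_0,P_0)\|_{H^2}\le CMe^{t_1|\re s|}\qquad\text{in }\cS .
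\]
Thus $(\hat y,\hat q)$ extends meromorphically to $\cS$, where it still satisfies \eqref{lap} and the boundary conditions.

Let $\cC$ be the upward contour formed by the segment $[-2ir_0^2,2ir_0^2]$, the part of $\partial\Pi$ in $\{\re s\le0\}$, and the conjugate of this part. By Lemma \ref{lem_zeros} and \eqref{asym},
\begin{equation}\label{onC}
\|(\hat y,\hat q)(z)\|_{C^1([0,L])}\le CMe^{t_1|\re z|+3Lr(z)},\qquad z\in\cC .
\end{equation}
On $\cC$ and to its left, we have
\begin{equation}\label{gain}
\tau|\re z|\ge3\beta\tau\, r(z)\ge6Lr(z)\qquad\text{for large }|z|.
\end{equation}
We move the contour of the Fourier inversion formula from $i\RR$ to $\cC$. For $t>t_1+\tau$, this gives
\begin{equation}\label{rep}
(y,q)(t)=\sum_k\alpha_ke^{-\mu_kt}(\Theta,\Phi)(-\mu_k)+\frac1{2\pi i}\int_\cC e^{zt}(\hat y,\hat q)(z)\dd z,\qquad\alpha_k=\frac{E(-\mu_k)}{m'(-\mu_k)}.
\end{equation}
By the hypothesis on $E$, the sum runs over the odd $k$ with $2n+1\le|k|<2d\beta/\pi$. To justify the shift, we test against a function in $C_c^\infty(t_1+\tau,\infty)$ and use that $\ell^2+m\to\ell^2$ at infinity in $\cS$.

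\smallskip\noindent
\textit{Step 2. The amplitudes.} Let $\mu=\mu_k$. We apply Lemma \ref{lem_cut} at $z=\mu$, with $\zeta=1$ for $t\le0$ and $\zeta=0$ for $t\ge\tau$, to
\[
B(s)=\frac{\sinh(x\sqrt s)}{\sqrt s}\,\frac{\sqrt\mu}{\sinh(L\sqrt\mu)} .
\]
By \eqref{sigma}, we obtain a solution $u$ of the heat equation on $(0,\tau)$ that vanishes at $x=0$ and satisfies $u(0)=G(\mu)$, $u(\tau)=0$ and $|u|\le CRe^{\tau\re\mu-R(L-x)}$. Testing the equation for $q$ with $u$ gives
\[
\langle q^0,G(\mu)\rangle=\int_0^\tau\big(\ell^2v(t)\,u(L,t)+\langle\chi y-y_d,u\rangle\big)\dd t .
\]
By \eqref{energy} and $\ell\le e^{-dR}$, this has modulus at most $CRMe^{\tau\re\mu-dR}$. The other terms of $E(-\mu)$ involve only $\Theta-G$, $\chi\Theta$ and $\Phi$ at $\mu$, whose norms are $O(e^{-dR})$ by \eqref{L2}. With \eqref{mu}, we conclude that
\begin{equation}\label{amp}
|\alpha_k|\le CR^Ce^{dR}\big(Me^{\tau\re\mu_k}+\|y_d\|_{L^2}e^{t_0\re\mu_k}\big).
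\end{equation}

\smallskip\noindent
\textit{Step 3. Entire families through the modes.} Let $z=-\mu_k$. We construct two entire families $B_k^\pm(s)$ of solutions of \eqref{ode} with $B_k^\pm(z)=(\Theta,\Phi)(z)$. The family $B_k^-$ will satisfy the boundary conditions at $0$, and $B_k^+$ those at $L$. In this step, $\lesssim$ denotes an inequality up to a factor $CR^Ce^{C\sqrt{|s-z|}}$. By \eqref{sigma} and \eqref{prop}, Cauchy data satisfy $|\mathbf c(x)|\lesssim e^{R|x-x'|}|\mathbf c(x')|$.

Let $B_k^-(s)$ have the same Cauchy data at $0$ as $(\Theta,\Phi)(z)$. By Lemma \ref{lem_weight}, these data are $\lesssim e^{-LR}$.

Next, let $W(s)$ be the solution of \eqref{ode} with Cauchy data $(0,0,0,\ell^2)$ at $L$. Its data at $b$ are $\lesssim\ell^2e^{dR}\lesssim e^{-dR}$. The second component of $(\Theta,\Phi)(z)-W(z)$ has zero Cauchy data at $L$. Since $\chi=0$ on $(b,L)$, this component vanishes there. The data of the difference at $b$ are therefore of the form $(\ast,\ast,0,0)$, and they are $\lesssim e^{-dR}$ by Lemma \ref{lem_weight}.

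Let $\widetilde W(s)$ be the solution of \eqref{ode} with these data at $b$, and let $f(s)$ be the value of its first component at $L$. Its second component vanishes on $[b,L]$, and we have $f(z)=1$ and $|f(s)|\lesssim1$. Then
\[
B_k^+(s)=\widetilde W(s)+f(s)W(s)
\]
has the required properties, and its data at $b$ are $\lesssim e^{-dR}$. For both families, it follows that
\begin{equation}\label{Bk}
\|B_k^\pm(s)\|_{C^1(\bar I)}\lesssim e^{(D+\tau-d)R}.
\end{equation}

\smallskip\noindent
\textit{Step 4. Entire families along the contour.} For $z\in\cC$, let $B_z^-(s)$ and $B_z^+(s)$ be the solutions of \eqref{ode} that have the same Cauchy data as $(\hat y,\hat q)(z)$ at $0$ and at $L$, respectively. They satisfy the boundary conditions at these endpoints. By \eqref{sigma}, \eqref{prop} and \eqref{onC},
\begin{equation}\label{Bz}
\|B_z^\pm(s)\|_{C^1([0,L])}\le CMe^{t_1|\re z|+5Lr(z)}e^{C\sqrt{|s-z|}} .
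\end{equation}
The difference $(\hat y,\hat q)(z)-B_z^\pm(z)$ solves \eqref{lap} with zero Cauchy data at one endpoint. So it extends to an entire function of $z$, bounded by $CMe^{t_1|\re z|+2Lr(z)}$ in view of \eqref{prop}. By \eqref{gain}, we may close $\cC$ to the left, and this difference contributes nothing to \eqref{rep}.

\smallskip\noindent
\textit{Step 5. Gluing.} Now take $\zeta=1$ for $t\le T-\tau$ and $\zeta=0$ for $t\ge T$. For $t>t_1+\tau$, define
\[
(y^\pm,q^\pm)=\sum_k\alpha_k\{B_k^\pm\}_{-\mu_k}+\frac1{2\pi i}\int_\cC\{B_z^\pm\}_z\dd z .
\]
The integral and its time derivatives converge by \eqref{gain} and \eqref{Bz}. Both pairs solve the homogeneous equations in $\Omega$, coincide with $(y,q)$ for $t_1+\tau<t\le T-\tau$, and vanish for $t\ge T$. The pair $(y^-,q^-)$ satisfies the boundary conditions at $0$, and $(y^+,q^+)$ those at $L$.

For $t\in[T-\tau,T]$, the $C^1(\bar I)$ norms of these pairs and of their first time derivatives are bounded by the right-hand side of \eqref{h2}. Indeed, the integral contributes $CM$. For the sum we combine Lemma \ref{lem_cut} with \eqref{amp} and \eqref{Bk}, and use $\re\mu_k\ge\lambda$ and $R^C\le Ce^{\tau R}$.

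Let $\vartheta\in C^\infty([0,L])$ pass from $0$ to $1$, with $\vartheta'$ compactly supported in $I$. Define $(\tilde y,\tilde q)=(y,q)$ for $t\le T-\tau$ and, for $t>t_1+\tau$,
\[
\tilde q=\vartheta q^++(1-\vartheta)q^-,\qquad
\tilde y=\vartheta y^++(1-\vartheta)y^--2\vartheta'(q^+-q^-)_x-\vartheta''(q^+-q^-).
\]
Since $\chi=1$ on $I$, the second equation of \eqref{os} holds, and so do all the boundary conditions. The first equation holds with $h=h_1+h_2$, where $h_2$ is supported in $I\times[T-\tau,T]$.

In $I$ we have $q^\pm_{xx}=-q^\pm_t-y^\pm$. So $h_2$ is a linear combination, with bounded coefficients, of $y^\pm$, $y^\pm_x$, $q^\pm$, $q_x^\pm$, $q_t^\pm$ and $q_{xt}^\pm$. This proves \eqref{h2}. Finally, $\tilde y(0)=y^0$ and $\tilde y(T)=\tilde q(T)=0$. By the uniqueness in Lemma \ref{lem_wp}, $h_1+h_2$ is a null control.
\end{proof}

\subsection{The first action of the leader and proof of the upper bounds}

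Let $n\ge0$ be defined by $(2n-1)T<T_*\le(2n+1)T$. If $n=0$, we take $h_1=0$. If $n\ge1$, Proposition \ref{prop_indep} provides $h_1\in L^2(\omega\times(0,\tau))$ such that
\begin{equation}\label{h1}
\int_0^\tau\langle h_1,\varphi_j\rangle\dd t=b_j:=\int_0^{t_0}\langle y_d,\theta_j\rangle\dd t-\langle y^0,\varphi_j(0)\rangle,\qquad0\le j\le2n-1,
\end{equation}
and $\|h_1\|_{L^2}\le C\max_j|b_j|$. By \eqref{init}, \eqref{preal}, Lemma \ref{lem_kappa} and \eqref{thet},
\begin{equation}\label{h1est}
\|h_1\|_{L^2}\le CR^{2n-1}\|y^0\|+CR^Ce^{t_0\re\mu_{2n-1}}\|y_d\|_{L^2}.
\end{equation}

\begin{lemma}\label{lem_kill}
With this choice of $h_1$, we have $E(-\mu)=0$ for all $\mu\in Z_n$.
\end{lemma}

\begin{proof}
Let $n\ge1$. On adjoint solutions, consider the linear form
\[
\mathcal B(\theta,\varphi)=\langle y^0,\varphi(0)\rangle-\langle q^0,\theta(0)\rangle+\int_0^\infty\big(\langle h_1,\varphi\rangle-\langle y_d,\theta\rangle\big)\dd t .
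\]
It vanishes on decaying solutions by \eqref{dual}, and on each $(\theta_j,\varphi_j)$ by \eqref{h1}. Its value on the mode $e^{\mu t}(\Theta(\mu),\Phi(\mu))$ is $-E(-\mu)$.

Modulo decaying solutions, the $2n$ pairs $(\theta_j,\varphi_j)$ lie in the span of the $2n$ modes with $\mu\in Z_n$. They are also linearly independent modulo decaying solutions. Indeed, a decaying combination has $\theta(0)=0$, so it vanishes by Lemma \ref{lem_wp}, and its coefficients vanish by Proposition \ref{prop_indep}. Hence they span the same space as the modes, and $\mathcal B$ vanishes on the modes.
\end{proof}

Proposition \ref{prop_steer} therefore applies, and $h_1+h_2$ is a null control.

\begin{proof}[End of the proof of Theorem \ref{teo1}]
Here $y_d=0$, $t_0=0$ and $(2n+1)T>T_*$. Choose $\tau$ so small that $D+2\tau<2\pi(2n+1)(T-2\tau)/d$. Then \eqref{mu} and \eqref{h2} give $\|h_2\|_{L^2}\le C(\|y^0\|+\|h_1\|_{L^2})$. If $T>T_*$, then $n=0$ and $K\le C$. In case (ii), \eqref{h1est} gives $K\le CR^{2n-1}$. Since $R\sim|\log\ell|/d$, the proof is complete.
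\end{proof}

\begin{proof}[End of the proof of Theorem \ref{teo2}]
Let $y^0=0$ and $\|y_d\|_{L^2}\le1$, and put $\Lambda=2\pi R/d$. By \eqref{h1est}, we have $M\le CR^Ce^{\Lambda(2n-1)_+t_0}$. Since $(2n+1)T\ge T_*$, estimates \eqref{h2} and \eqref{balance} give
\[
1+K^{\rm tar}\le CR^Ce^{C_1\tau R}\Big(e^{\Lambda(2n-1)_+t_0}+e^{\Lambda(T_*-(2n+1)(T-t_0))}\Big),
\]
where $C_1$ does not depend on $\tau$. We take logarithms and divide by $|\log\ell|\sim dR$. The upper bound follows by letting $\ell\to0$ and then $\tau\to0$.
\end{proof}

\section{Concluding remarks}\label{sec_conc}

\begin{enumerate}
\item \textit{The transition times.} The cost $K$ is nonincreasing in $T$, because a solution of \eqref{os} with $y(T)=q(T)=0$ can be extended by zero. Let $D>0$. Up to constants, our estimates place $K(\ell,T_*)$ between $(\log|\log\ell|)^{1/2}$ and $|\log\ell|$. For $n\ge1$, they place $K(\ell,T_*/(2n+1))$ between $|\log\ell|^{2n-1}$ and $|\log\ell|^{2n+1}$. We have not determined the exact order at these times.

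\item \textit{Both controls on the boundary.} Suppose that the leader acts through $y(0,t)=h(t)$, as in \cite[Section 4]{HSP}, and that the functional is still \eqref{func}. Then $h(t)\varphi_x(0,t)$ replaces $\langle h,\varphi\rangle$ in \eqref{moment}. With the derivative bounds of Lemma \ref{lem_weight}, the argument of Section \ref{sec_adj} shows that the cost is at least $|\log\ell|^{2n-1}/C$ when $n\ge1$ and $(2n-1)T<b(L-b)/(2\pi)$. Our upper bounds use a gluing inside $\omega\cap\Od$ and do not cover this case.

\item \textit{Higher dimensions.} The follower's control is scalar here, and so is the factorization \eqref{fact}. In higher dimensions, $m(s)$ becomes an operator on the follower's part of the boundary. It would be interesting to know whether a critical time persists, and which geometric quantity then replaces the product $dD$.
\end{enumerate}

\begin{thebibliography}{99}

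\bibitem{AFD} F.~D. Araruna, E. Fern\'andez-Cara and L.~C. da Silva, Hierarchical exact controllability of semilinear parabolic equations with distributed and boundary controls, \emph{Commun. Contemp. Math.} 22 (2020).

\bibitem{AFS} F.~D. Araruna, E. Fern\'andez-Cara and M.~C. Santos, Stackelberg--Nash exact controllability for linear and semilinear parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 21 (2015).

\bibitem{CW} F.~M. Callier and J. Winkin, LQ-optimal control of infinite-dimensional systems by spectral factorization, \emph{Automatica} 28 (1992).

\bibitem{CG} J.-M. Coron and S. Guerrero, Singular optimal control: a linear 1-D parabolic-hyperbolic example, \emph{Asymptot. Anal.} 44 (2005).

\bibitem{EOR} A. Elgrou, O. Oukdach and A. Rhandi, A hierarchical robust control strategy for stochastic Kuramoto--Sivashinsky--Korteweg--de Vries equations, arXiv:2604.10714.

\bibitem{ELP} S. Ervedoza, P. Lissy and Y. Privat, Insensitizing controls for the heat equation with respect to boundary variations, arXiv:2012.14327.

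\bibitem{Garnett} J.~B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.

\bibitem{HSdT} V. Hern\'andez-Santamar\'ia and L. de Teresa, Robust Stackelberg controllability for a parabolic equation, arXiv:1610.06149.

\bibitem{HSP} V. Hern\'andez-Santamar\'ia and L. Peralta, Some remarks on the Robust Stackelberg controllability for the heat equation with controls on the boundary, arXiv:1902.02984.

\bibitem{JOM} A. Jameson and R.~E. O'Malley, Jr., Cheap control of the time-invariant regulator, \emph{Appl. Math. Optim.} 1 (1975).

\bibitem{KL} K. Koike and V. Laheurte, Uniform null-controllability times for the Coron--Guerrero problems are $2$ and $2+2\sqrt2$, arXiv:2609.35355.

\bibitem{Lions} J.-L. Lions, Some remarks on Stackelberg's optimization, \emph{Math. Models Methods Appl. Sci.} 4 (1994).

\bibitem{LM} J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol.~II, Springer, 1972.

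\bibitem{MRR} P. Martin, L. Rosier and P. Rouchon, Null controllability of the heat equation using flatness, \emph{Automatica} 50 (2014).

\bibitem{MdT} C. Montoya and L. de Teresa, Robust Stackelberg controllability for the Navier--Stokes equations, arXiv:1708.04648.

\bibitem{RS} T. Reis and T. Selig, Zero dynamics and root locus for a boundary controlled heat equation, \emph{Math. Control Signals Systems} 27 (2015).

\bibitem{Shaked} U. Shaked, The asymptotic behavior of the root-loci of multivariable optimal regulators, \emph{IEEE Trans. Automat. Control} 23 (1978).

\bibitem{Villa} J.~A. Villa, A Stackelberg strategy for the semi-linear heat equation with boundary controls, arXiv:2611.33683.

\end{thebibliography}

\end{document}
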